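# Second-Order Abadie and Guignard Constraint Qualifications Can Fail on Sets of Full Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Haeser and Ramos introduced several constraint qualifications for the basic second-order optimality condition. We study how large the sets of feasible points where they fail can be. For $C^2$ constraints in $\mathbb R^n$, their weak second-order Guignard condition holds outside countably many Lipschitz hypersurfaces. Their directional conditions admit no such dimension bound. For every $n\ge2$, we construct one $C^\infty$ inequality that satisfies Abadie's condition and the weak second-order Guignard condition at every feasible point, while the directional Guignard and Abadie conditions fail, in some tangent direction, at each point of a set of Hausdorff dimension $n$. In the plane, the example is optimal in two further ways: the exceptional set always has zero area, and its analogue of order $1<\gamma<2$ has dimension at most $3-2/\gamma<2$.

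**Keywords** Nonlinear optimization · Constraint qualifications · Second-order tangent sets · Hausdorff dimension

**Mathematics Subject Classification** 90C30 · 90C46 · 28A78

## 1 Introduction

Necessary optimality conditions for constrained problems rest on a constraint qualification (CQ). Since the minimizer is not known in advance, it is useful to know that a CQ can fail only on a small part of the feasible set. At first order, this is guaranteed by a classical theorem on tangent cones [1, Chapter IX]: for smooth constraints in $\mathbb R^n$, Abadie's CQ can fail only on a set of dimension at most $n-1$.

Second-order CQs of Abadie and Guignard type go back to Kawasaki [2]. Using Penot's projective tangent sets [3], Haeser and Ramos [4] characterized the points where the basic second-order optimality condition (BSOC) holds for every objective minimized there. They derived two kinds of sufficient conditions. The weak Guignard condition treats all directions together, through their polar pairing. The directional conditions compare a second-order tangent set with its linearization, one direction at a time.

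The directional Abadie condition follows from a local error bound [5]. Without one, second-order tangent sets may be empty [6]. We know of no earlier study of how many points can be affected. We prove the following, for $C^2$ constraints.

- The weak Guignard condition can fail only on a set of dimension at most $n-1$ (Proposition 3.1).
- For $n\ge2$, the directional conditions can fail on a set of dimension $n$. This happens for one $C^\infty$ inequality satisfying Abadie's CQ and the weak Guignard condition everywhere (Theorem 4.1, the main result).
- For $n=2$, they cannot fail on a set of positive area, and full dimension does not occur at any order below two (Theorems 5.1 and 5.2).

The closest earlier work lies outside optimization. Nikodym [7] found a planar set of positive area, each point of which lies on a line that otherwise misses the set; see [8] for recent developments. We need a quantitative version, in which the line stays at distance much larger than $t^2$ from the set at distance $t$ from the point.

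At a single scale, this is the minimal distance problem for point–line pairs. Cohen, Pohoata and Zakharov [9] proved an upper bound for it, and Pohoata [10] showed that the exponent is sharp, using number fields and a parabola construction from [11]. We borrow from [10, 11], and ultimately from Behrend [12], the idea of excluding incidences by a positive sum of squares. Our new ingredient is an interlacing of digits that works at all scales simultaneously, with arbitrarily small loss of dimension.

Section 2 fixes the notation, and Sect. 3 treats the weak Guignard condition. The example is built in Sect. 4, and the planar upper bounds are proved in Sect. 5. Section 6 contains final remarks.

## 2 Basic Definitions

Consider the feasible set

$$\Omega:=\{x\in\mathbb R^n: h_i(x)=0,\ i\in\mathcal E;\ \ g_j(x)\le0,\ j\in\mathcal I\},\tag{1}$$

defined by finitely many $C^2$ functions. For $x\in\Omega$, let $A(x)$ index the active inequalities, and put $A(x,d):=\{j\in A(x):\langle\nabla g_j(x),d\rangle=0\}$.

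We write $T_S(x)$ for the contingent cone of a set $S$, $T_1(x):=T_\Omega(x)$, and $L_1(x)$ for the linearized cone of (1). *Abadie's CQ* is the equality $T_1(x)=L_1(x)$. The second-order tangent set is

$$T_2(x,d):=\{z:\operatorname{dist}(x+t_kd+\tfrac12t_k^2z,\Omega)=o(t_k^2)\text{ for some }t_k\downarrow0\}.$$

In particular, $T_2(x,0)=T_1(x)$.

The projective set $T_2^{proj}(x,d)\subseteq\mathbb R^n\times\mathbb R_+$ consists of the limits of pairs $(z^k,r_k)$ such that $x+t_kd+\frac{t_k^2}{2r_k}z^k\in\Omega$, with $t_k,r_k>0$, $t_k\to0$ and $t_k/r_k\to0$. It is closed, and

$$(z,r)\in T_2^{proj}(x,d)\iff z/r\in T_2(x,d)\qquad\text{for }r>0.\tag{2}$$

Its linearization $L_2^{proj}(x,d)$ is the set of $(z,r)\in\mathbb R^n\times\mathbb R_+$ satisfying

$$\begin{aligned}\langle\nabla h_i(x),z\rangle+r\langle\nabla^2h_i(x)d,d\rangle&=0,&&i\in\mathcal E,\\ \langle\nabla g_j(x),z\rangle+r\langle\nabla^2g_j(x)d,d\rangle&\le0,&&j\in A(x,d).\end{aligned}$$

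We put $L_2(x,d):=\{z:(z,1)\in L_2^{proj}(x,d)\}$.

The *polar pairing* $[D,B(\cdot)]$ is the set of pairs $(w,W)$, with $w\in D^\circ$ and $W$ symmetric, such that $\langle w,z\rangle+r\langle Wd,d\rangle\le0$ for all $d\in D\cap w^\perp$ and $(z,r)\in B(d)$.

**Definition 2.1** ([4]) At $x\in\Omega$, the *weak Guignard condition* is

$$[T_1(x),T_2^{proj}(x,\cdot)]=[L_1(x),L_2^{proj}(x,\cdot)].\tag{3}$$

The *directional Guignard* and *directional Abadie* conditions for $d\in T_1(x)$ are, respectively,

$$T_2^{proj}(x,d)^\circ=L_2^{proj}(x,d)^\circ\qquad\text{and}\qquad T_2^{proj}(x,d)=L_2^{proj}(x,d).\tag{4}$$

The second-order Guignard and Abadie CQs for BSOC in [4] require Abadie's CQ together with the corresponding equality in (4) for all directions.

Recall that BSOC asks, for each critical direction, for a Lagrange multiplier whose Lagrangian Hessian is nonnegative in that direction. We use three facts from [4, Sect. 4]:

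- The inclusion $\supseteq$ in (3) always holds.
- Condition (3) implies BSOC for every $C^2$ objective having $x$ as a local minimizer.
- Condition (3) holds if $T_2(x,d)=L_2(x,d)\neq\emptyset$ for all $d\in T_1(x)$. In particular, it holds under linear independence of the active gradients (LICQ).

We denote Hausdorff dimension by $\dim$ and Lebesgue measure by $\mathcal L^k$. The following facts are in [13, Chapters 4 and 7].

**Lemma 2.1**

(a) *If $F\subseteq\mathbb R$ carries a probability measure with $\mu(I)\le C(\operatorname{diam}I)^s$ for all short intervals $I$, then $\dim F\ge s$.*

(b) *If $E\subseteq\mathbb R^2$ and $\dim\{\eta:(\xi,\eta)\in E\}\ge s$ for every $\xi$ in a nonempty set $X$, then $\dim E\ge\dim X+s$.*

(c) *For nonempty $E$, $\dim(E\times\mathbb R^k)\ge\dim E+k$.*

## 3 The Weak Guignard Condition

We begin with the points whose tangent cone is the whole space.

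**Lemma 3.1** *If $T_1(x)=\mathbb R^n$, then Abadie's CQ and (3) hold at $x$, and $L_2^{proj}(x,d)=\mathbb R^n\times\mathbb R_+$ for all $d$.*

*Proof* Taylor expansion along feasible sequences shows that all active gradients vanish, that $\nabla^2h_i(x)=0$, and that $\nabla^2g_j(x)\preceq0$ for $j\in A(x)$. Hence $L_1(x)=\mathbb R^n$ and $L_2^{proj}(x,d)=\mathbb R^n\times\mathbb R_+$. The right side of (3) is therefore $\{0\}\times\{W\preceq0\}$.

Let $(w,W)$ belong to the left side. Then $w=0$. The sets

$$D_k:=\{d:\operatorname{dist}(x+td,\Omega)<t^2/k\text{ for some }0<t<1/k\}$$

are open. They are dense, because $D_k$ contains $(y-x)/t$ for all $y\in\Omega$ and $0<t<1/k$. By Baire's theorem, $\bigcap_kD_k$ is dense. For $d$ in this intersection, $0\in T_2(x,d)$, and (2) gives $\langle Wd,d\rangle\le0$. Thus $W\preceq0$. □

**Proposition 3.1** *The points of $\Omega$ where $T_1(x)\ne\mathbb R^n$ lie on countably many Lipschitz hypersurfaces. Hence so do the points where Abadie's CQ or (3) fails.*

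*Proof* We recall the classical argument [1]. If $T_1(x)\neq\mathbb R^n$, there are a rational vector $u\neq0$ and a rational $\rho>0$ such that $y-x$ makes an angle at least $\rho$ with $u$ whenever $y\in\Omega$ and $0<\|y-x\|<\rho$.

Take a set of diameter less than $\rho$ whose points share the same $(u,\rho)$. Its nonzero differences make an angle at least $\rho$ with both $u$ and $-u$, so it lies on a Lipschitz graph over $u^\perp$. Countably many such sets suffice. The second assertion follows from Lemma 3.1. □

The dimension $n-1$ is attained by the constraint $x_1^2\le0$.

## 4 Failure of the Directional Conditions in Full Dimension

We first construct a planar set with a line through each of its points. The slope of the line is obtained by rearranging the digits of the abscissa. The ordinate is subject to one congruence for each group of digits. If a second point is very close to the line, these congruences force the two abscissas to agree on one group after another. The digits already known to agree then prevent carries at the next step.

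### 4.1 Interlacing the Digits

Fix integers $N\ge4$ and $q\ge2$, and put $M:=50N$ and $b:=Mq$. Throughout this section, the indices $k,l,l'$ are integers not less than $N$. Define

$$\theta_k:=\lfloor\sqrt k\rfloor,\qquad s_k:=N(k+\theta_k),\qquad\nu_k:=N(k/2+\theta_k),$$

$$G_k:=\{jN+c:\ j,c\in\mathbb Z,\ 1\le c\le N-1,\ 2j+c=k+2\theta_k\}.$$

The sets $G_k$ are pairwise disjoint sets of at most $N$ positive integers. Their union $G$ has density $1-1/N$, since the numbers $k+2\theta_k$ omit only a set of integers of density zero.

For $i\in G_k$, put $\pi(i):=s_k-i$. If $i=jN+c\in G_k$, then

$$i=\nu_k-c(N/2-1),\qquad\pi(i)=Nk/2+c(N/2-1).\tag{5}$$

**Lemma 4.1**

(a) *The map $\pi$ is injective on $G$. If $i\in G_l$ and $l\ge k$, then $i\ge\nu_k-N^2/2$ and $\pi(i)\ge Nk/2$.*

(b) *If $i\in G_k$, then $i-1\notin G_l$ for all $l\ge k$.*

(c) *Let $i\in G_l$ and $i'\in G_{l'}$, with $l\ge k$ and $l'>k$. If $|i+\pi(i')-s_k|\le1$, then $i+\pi(i')=s_k+1$ and $l=k$.*

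*Proof* Since $\pi(i)\equiv-c\pmod N$, the value $\pi(i)$ determines $c$. By (5), it then determines $k$ and $i$. The bounds in (a) also follow from (5).

For (b), write $i=jN+c$. If $c=1$, then $i-1\notin G$. Otherwise, $i-1=jN+(c-1)$ with $2j+(c-1)<k+2\theta_k$.

For (c), write $i=jN+c$ and $i'=j'N+c'$. Then

$$i+\pi(i')-s_k=JN+c-c',\qquad J:=j-j'+(l'+\theta_{l'})-(k+\theta_k).$$

The definitions of $G_l$ and $G_{l'}$ give

$$2J=(l-k)+(l'-k)+2(\theta_l-\theta_k)-(c-c').$$

As $|c-c'|\le N-2$, the hypothesis forces $J=0$. Therefore $i+\pi(i')-s_k=c-c'\ge1+(l-k)$, which proves (c). □

Let $X$ be the compact set of numbers $\xi=\sum_{i\in G}\xi_ib^{-i}$ with $\xi_i\in\{0,\dots,q-1\}$. The digits are unique and depend continuously on $\xi$. Define

$$a(\xi):=\sum_{i\in G}\xi_ib^{-\pi(i)},\qquad a_k(\xi):=\sum_{l\le k}\sum_{i\in G_l}\xi_ib^{-\pi(i)},\qquad\xi^{(k)}:=\sum_{l\ge k}\sum_{i\in G_l}\xi_ib^{-i},$$

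$$\chi_k(\xi,\eta):=b^{s_k}\big(\eta-a_k(\xi)\,\xi^{(k)}\big)+\frac12\sum_{i\in G_k}\xi_i^2.$$

With $\|t\|_*:=\operatorname{dist}(t,b^2\mathbb Z)$, our set is the compact set

$$E:=\{(\xi,\eta)\in X\times[0,1]:\ \|\chi_k(\xi,\eta)\|_*\le1/20\text{ for all }k\}.$$

For $P=(\xi,\eta)\in E$ and $Y=(Y_1,Y_2)\in\mathbb R^2$, let

$$e_P(Y):=Y_2-\eta-a(\xi)(Y_1-\xi).$$

This is the vertical displacement of $Y$ from the line through $P$ with slope $a(\xi)$.

We say that $\xi,\xi'\in X$ *agree before $k$* if their digits coincide on $G_l$ for all $l<k$. Note that $\sum_{i\ge\alpha}(q-1)b^{-i}\le qb^{-\alpha}$ for every $\alpha$. By Lemma 4.1(a), agreement before $k$ thus implies

$$|\xi'-\xi|\le q\,b^{N^2/2-\nu_k},\qquad|a(\xi')-a(\xi)|\le q\,b^{-Nk/2}.\tag{6}$$

**Lemma 4.2** *Let $P=(\xi,\eta)$ and $P'=(\xi',\eta')$ belong to $E$, and let $\xi,\xi'$ agree before $k$. Then $\|b^{s_k}e_P(P')\|_*\le b^2/4$. If their digits differ somewhere on $G_k$, then also $\|b^{s_k}e_P(P')\|_*\ge1/3$.*

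*Proof* Put $\Delta_i:=\xi_i'-\xi_i$ and $D:=\sum_{i\in G_k}\Delta_i^2$. The $\Delta_i$ are integers, so $\sum_{i\in G_k}|\Delta_i|\le D$. Since $\xi'-\xi=\xi'^{(k)}-\xi^{(k)}$, we have

$$\chi_k(P')-\chi_k(P)=b^{s_k}e_P(P')+R_1-R_2+\frac12\sum_{i\in G_k}(\xi_i'^2-\xi_i^2),\tag{7}$$

where

$$R_1:=b^{s_k}\big(a(\xi)-a_k(\xi)\big)(\xi'-\xi),$$

$$R_2:=b^{s_k}\big(a_k(\xi')-a_k(\xi)\big)\xi'^{(k)}=\sum_{i\in G_k}\Delta_i\,b^i\xi'^{(k)}.$$

Consider $R_2$, and let $i\in G_k$. In $b^i\xi'^{(k)}$, the digits with index at most $i-2$ contribute multiples of $b^2$. The index $i-1$ is absent, by Lemma 4.1(b). The index $i$ contributes $\xi'_i$, and the later ones contribute at most $q/b=1/M$. Hence

$$\Big\|R_2-\sum_{i\in G_k}\Delta_i\xi_i'\Big\|_*\le D/M.\tag{8}$$

Next, $R_1$ is the sum of the terms $\Delta_i\xi_{i'}b^{-t}$, where $t=i+\pi(i')-s_k$, $i\in G_l$, $i'\in G_{l'}$, $l\ge k$ and $l'>k$. We group them according to $t$.

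- The finitely many terms with $t\le-2$ are multiples of $b^2$.
- There are no terms with $t=-1$ or $t=0$, by Lemma 4.1(c).
- If $t=1$, then $i\in G_k$, by Lemma 4.1(c), and $i$ determines $i'$. These terms total at most $D/M$ in absolute value.
- If $t\ge2$, then Lemma 4.1(a) and the identity $s_k=\nu_k+Nk/2$ give $\nu_k-N^2/2\le i\le\nu_k+t$. So there are at most $t+N^2$ terms, each bounded by $q^2b^{-t}\le M^{-2}2^{2-t}$.

The terms with $t\geq2$ total at most $(6+2N^2)/M^2<1/40$. Therefore

$$\|R_1\|_*\le D/M+1/40.\tag{9}$$

Finally, $\|\chi_k(P')-\chi_k(P)\|_*\le1/10$, and

$$\Delta_i\xi_i'-\tfrac12(\xi_i'^2-\xi_i^2)=\tfrac12\Delta_i^2.$$

Combining these with (7)–(9), we obtain

$$b^{s_k}e_P(P')\equiv D/2+\varepsilon\pmod{b^2},\qquad|\varepsilon|\le D/100+1/8.$$

As $D\le Nq^2\le b^2/100$, we have $|D/2+\varepsilon|\le b^2/4$. If $D\ge1$, we also have $D/2+\varepsilon\ge1/3$. Both assertions follow. □

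**Lemma 4.3** *We have $\dim E\ge(1-1/N)\dfrac{\log q}{\log b}+1-\dfrac3N$.*

*Proof* Choose the digits of $\xi$ independently and uniformly. An interval of length $b^{-i}$ then has probability at most $2q^{-\#(G\cap[1,i])}$. Since $G$ has density $1-1/N$, Lemma 2.1(a) gives $\dim X\ge(1-1/N)\log q/\log b$.

Fix $\xi\in X$. The $k$th condition defining $E$ confines $\eta$ to a periodic family of closed intervals, of length $b^{-s_k}/10$ and period $b^{2-s_k}$. We have $N\le s_{k+1}-s_k\le2N$ and $b\ge200$. Thus each interval of level $k$ contains at least

$$b^{s_{k+1}-s_k-2}/10-2\ \ge\ b^{s_{k+1}-s_k-3}$$

intervals of level $k+1$.

Start from an interval of level $N$ inside $[0,1]$. At each step, divide the mass equally among $b^{s_{k+1}-s_k-3}$ subintervals. The resulting measure is carried by the fiber of $E$ over $\xi$. An interval of level $k$ has mass at most $Cb^{3k-s_k}\le Cb^{-(1-3/N)s_k}$.

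An interval of length $\rho\in[b^{-s_{k+1}},b^{-s_k})$ meets at most one interval of level $k$. Its mass is therefore at most $C'\rho^{1-3/N}$. Parts (a) and (b) of Lemma 2.1 finish the proof. □

### 4.2 Filling the Tangent Cone

To obtain Abadie's CQ, we surround each point of $E$ with additional feasible points. These must stay away from all the lines just constructed.

**Proposition 4.1** *For every $\epsilon>0$, there are compact sets $E\subset K\subset\mathbb R^2$ and a bounded open set $O$, with $K\setminus E\subseteq O$ and $O\cap E=\emptyset$, such that:*

(a) *$\dim E>2-\epsilon$;*

(b) *$T_K(P)=\mathbb R^2$ for every $P\in E$;*

(c) *for every $P\in E$, there is $d\neq0$ with $t^{-2}\operatorname{dist}(P+td,E\cup O)\to\infty$ as $t\to0$.*

*Proof* Choose $N$ large, and then $q$ large. Lemma 4.3 gives (a).

Put $H_k:=\frac12b^{2-s_k}$ and $U_k:=b^{-\nu_k-2}$. Consider the points

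$$Y=P'+u\,(1,a(\xi'))+(0,\pm H_k+\tau),\qquad P'=(\xi',\eta')\in E.\tag{10}$$

Let $O_k$ be the open set of those with $|u|<2U_k$ and $|\tau|<b^{-s_k}$. Let $S_k\subset O_k$ be the compact set of those with $|u|\le U_k$ and $\tau=0$. Define

$$O:=\bigcup_kO_k,\qquad K:=E\cup\bigcup_kS_k.$$

The set $K$ is compact, because $\sup_{Y\in S_k}\operatorname{dist}(Y,E)\to0$.

To prove (b), take $P=(\xi,\eta)\in E$ and a vector $d$ with $\lambda:=d_2-a(\xi)d_1\ne0$. Put $t_k:=H_k/|\lambda|$. Then

$$P+t_kd=P+t_kd_1(1,a(\xi))+(0,\pm H_k).$$

This point belongs to $S_k$ for large $k$, since $H_k/U_k=\frac12b^{4-Nk/2}\to0$. Such vectors $d$ are dense and $T_K(P)$ is closed, so (b) follows.

Now fix $P=(\xi,\eta)\in E$. Let $Y\in O$, or let $Y\in E$ with $Y_1\ne\xi$. We claim that there is an index $l$ with

$$|e_P(Y)|\ge\tfrac14b^{-s_l}\qquad\text{and}\qquad|Y_1-\xi|\le b^{N^2-\nu_l}.\tag{11}$$

If $Y\in E$, take the first $l$ for which the digits of $\xi$ and $Y_1$ differ on $G_l$. Then (11) follows from Lemma 4.2 and (6).

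Let $Y\in O_k$ be written as in (10). Take the largest $l\le k$ such that $\xi$ and $\xi'$ agree before $l$. The second inequality in (11) follows from (6) and $|u|<2U_k\leq 2U_l$. For the first, write

$$e_P(Y)=e_P(P')\pm H_k+\tau+\big(a(\xi')-a(\xi)\big)u.$$

By (6), the last term is at most $2qb^{-2}b^{-s_l}\le b^{-s_l}/100$ in absolute value. There are two cases.

- If $l=k$, the first assertion of Lemma 4.2 gives $\|b^{s_k}(e_P(P')\pm H_k)\|_*\ge b^2/4$. Hence $b^{s_k}|e_P(Y)|\ge b^2/4-2\ge1/4$.
- If $l<k$, the digits differ on $G_l$, so $|e_P(P')|\ge b^{-s_l}/3$. Also $H_k+|\tau|\le b^{2-s_k}\le b^{-s_l}/100$. Hence $b^{s_l}|e_P(Y)|\ge1/3-2/100\ge1/4$.

This proves (11). Since $e_P(P)=0$, it also shows that $O\cap E=\emptyset$.

Because $2\nu_l-s_l=N\theta_l$, (11) yields

$$|e_P(Y)|\ge\tfrac14\,b^{N\theta_l-2N^2}\,|Y_1-\xi|^2.\tag{12}$$

As $Y\to P$, the first inequality in (11) forces $l\to\infty$. Thus $|e_P(Y)|/|Y_1-\xi|^2\to\infty$.

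Take $d=(1,a(\xi))$. If (c) failed, there would be points $Y=P+td+O(t^2)$ of $E\cup O$ along a sequence $t\to0$. These satisfy $|Y_1-\xi|/|t|\to1$ and $e_P(Y)=O(t^2)$, a contradiction. □

### 4.3 The Constraint

We can now prove the main result.

**Theorem 4.1** *For every $n\ge2$, there are $g\in C^\infty(\mathbb R^n)$ and a closed subset $Z$ of $\Omega=\{x:g(x)\le0\}$, with $\dim Z=n$, such that:*

(a) *Abadie's CQ and the weak Guignard condition (3) hold at every point of $\Omega$;*

(b) *for every $x\in Z$, there is $d\in T_1(x)$ with $T_2(x,d)=\emptyset$ and $L_2(x,d)=\mathbb R^n$. Both conditions in (4) fail for this $d$.*

*Proof* Apply Proposition 4.1 with $\epsilon=1,\frac12,\frac13,\dots$. Translate the resulting triples into balls at mutual distance at least one, and denote the three unions again by $E$, $K$ and $O$. Then $E$ and $K$ are closed, $\dim E=2$, and properties (b) and (c) of that proposition persist.

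The sets $K\setminus E$ and $\mathbb R^2\setminus(E\cup O)$ are disjoint and relatively closed in the open set $V:=\mathbb R^2\setminus E$. Choose $\phi\in C^\infty(V)$ equal to $0$ on the first set and to $1$ on the second. By Sard's theorem, $\phi$ has a regular value $c\in\,]0,1[$.

Let $(\psi_i)_{i\ge1}$ be a locally finite smooth partition of unity on $V$ with compact supports. Put

$$g_0:=\sum_{i\geq1}\epsilon_i\psi_i\,(\phi-c),$$

where each term is extended by zero, and $\epsilon_i>0$ is so small that the $i$th term has $C^i$ norm at most $2^{-i}$. Then $g_0\in C^\infty(\mathbb R^2)$ vanishes on $E$. On $V$, it is the product of $\phi-c$ and a positive smooth function. Consequently,

$$K\subseteq\{g_0\le0\}\subseteq E\cup O,\tag{13}$$

and $\nabla g_0\neq0$ at the zeros of $g_0$ outside $E$.

Define $g(x):=g_0(x_1,x_2)$ and $Z:=E\times\mathbb R^{n-2}$. By Lemma 2.1(c), $\dim Z=n$. At points of $\Omega\setminus Z$, LICQ holds. At points of $Z$, the first inclusion in (13) gives $T_1(x)=\mathbb R^n$, so Lemma 3.1 applies. This proves (a).

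Let $x\in Z$. Take the direction of Proposition 4.1(c) at $(x_1,x_2)$, completed by zeros. The second inclusion in (13) gives $T_2(x,d)=\emptyset$. By (2), $T_2^{proj}(x,d)\subseteq\mathbb R^n\times\{0\}$, whereas $L_2^{proj}(x,d)=\mathbb R^n\times\mathbb R_+$ by Lemma 3.1. So $(0,1)$ belongs to the polar of the first set and not to the polar of the second. □

Thus BSOC holds at every local minimizer of every $C^2$ objective over $\Omega$. Nevertheless, the second-order Guignard and Abadie CQs for BSOC of [4] fail on all of $Z$, and so does Kawasaki's equality $T_2(x,d)=L_2(x,d)$.

*Remark 4.1* The construction contains the sharp single-scale result of [10]. For small $\delta$, the set $E$ of Proposition 4.1 has a $\delta$-separated subset with at least $\delta^{-2+\epsilon}$ points. By (12), the $\delta$-neighborhood of the line through any of them contains $O(\delta^{-1/2})$ of these points. Turán's theorem then gives at least $c\,\delta^{-3/2+\epsilon}$ points, none within $\delta$ of the line of another. The exponent $3/2$ is optimal by [9].

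## 5 Upper Bounds in the Plane

For $n=2$, full dimension cannot be improved to positive measure. The proof adapts Córdoba's overlap estimate for tubes [14]. Its logarithmic loss disappears when the estimate is averaged over many length scales.

**Theorem 5.1** *Let $\Omega\subseteq\mathbb R^2$ be closed. For $\mathcal L^2$-almost every $x\in\Omega$, we have $T_2(x,d)=\mathbb R^2$ for all $d\in\mathbb R^2$. If $\Omega$ is given by (1), then Abadie's CQ and both conditions in (4), for all $d$, hold at these points.*

*Proof* The last assertion follows from the first, by (2), the closedness of $T_2^{proj}(x,d)$, and Lemma 3.1. The direction $d=0$ is covered by the argument of Proposition 3.1, which applies to any closed set.

Suppose that $z\notin T_2(x,d)$ with $d\ne0$. Then $\operatorname{dist}(x+td+\frac12t^2z,\Omega)\ge ct^2$ for some $c>0$ and all small $t>0$. After a rotation by a multiple of $\pi/2$, we may assume $|d_2|\le d_1$. Write the parabola as a graph over the first coordinate. We find $a\in[-1,1]$ and rational numbers $\zeta$, $\kappa>0$ and $\sigma>0$ such that

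$$x+(s,\ as+\zeta s^2+u)\notin\Omega\qquad\text{whenever }0<s<\sigma,\ |u|<\kappa s^2.\tag{14}$$

Fix $\zeta,\kappa,\sigma$ and an integer $R\ge1$. Let $F$ be the set of $x\in\Omega\cap[-R,R]^2$ satisfying (14) for some $a\in[-1,1]$. It suffices to prove $\mathcal L^2(F)=0$. The admissible pairs $(x,a)$ form a compact set. Hence $F$ is compact, and the least admissible slope $a(x)$ is a Borel function on $F$.

For small $\tau>0$, put $\delta:=\kappa\tau^4$. For $s\in[\tau^2,\tau]$, define

$$m_s(\xi,\eta):=\frac1{2\delta}\,\mathcal L^1\{y:\ (\xi,y)\in F,\ |y+a(\xi,y)s+\zeta s^2-\eta|<\delta\}.$$

Then $\int m_s=\mathcal L^2(F)$. If $m_s(\xi,\eta)>0$, the point $(\xi+s,\eta)$ lies within $3\tau$ of $F$. It lies outside $\Omega$, by (14) and $\delta\le\kappa s^2$. The Cauchy–Schwarz inequality therefore gives

$$\mathcal L^2(F)^2\le\omega(\tau)\int m_s^2,\qquad\omega(\tau):=\mathcal L^2\{Y:0<\operatorname{dist}(Y,F)\le3\tau\}.\tag{15}$$

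Since $F$ is compact, $\omega(\tau)\to0$ as $\tau\to0$.

Expanding the square, we see that $\int m_s^2$ is at most $(2\delta)^{-1}$ times the measure of the triples $(\xi,y,y')$ such that $(\xi,y),(\xi,y')\in F$ and

$$\big|y-y'+s\big(a(\xi,y)-a(\xi,y')\big)\big|<2\delta.\tag{16}$$

Fix a triple and put $\rho:=|y-y'|\le2R$. We measure the set of $s\in[\tau^2,\tau]$ satisfying (16) with respect to $ds/s$. This measure is always at most $\log(1/\tau)$. If $\rho\ge4\delta$, it is at most

$$\log\frac{\rho+2\delta}{\rho-2\delta}\le\frac{8\delta}\rho.$$

Integrating first in $y'$, and then in $(\xi,y)$, we obtain

$$\int_{\tau^2}^{\tau}\Big(\int m_s^2\Big)\frac{ds}s\le\mathcal L^2(F)\Big(4\log\frac1\tau+8\log\frac R{2\delta}\Big)\le C\,\mathcal L^2(F)\log\frac1\tau,$$

with $C$ independent of $\tau$. Averaging (15) against $ds/s$ now gives $\mathcal L^2(F)^2\le C\omega(\tau)\mathcal L^2(F)$. Let $\tau\to0$. □

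The next result shows that, in the plane, two is the lowest order at which full dimension occurs.

**Theorem 5.2** *Let $\Omega\subseteq\mathbb R^2$ be closed and $1<\gamma<2$. The set of $x\in\Omega$ such that*

$$\liminf_{t\downarrow0}\ t^{-\gamma}\operatorname{dist}(x+td,\Omega)>0\quad\text{for some }d\ne0$$

*has dimension at most $3-2/\gamma$.*

*Proof* After rotations and a countable decomposition, it suffices to consider a bounded set $F$, a constant $\kappa>0$ and slopes $a(P)\in[-1,1]$ with the following property. For all $P=(\xi,\eta)$ and $P'=(\xi',\eta')$ in $F$ with $\xi'\ge\xi$,

$$|\eta'-\eta-a(P)(\xi'-\xi)|\ge\kappa(\xi'-\xi)^\gamma.\tag{17}$$

Fix $0<r<1$, and put $\alpha_k:=\kappa r^{(\gamma-1)k+1}$ and $\beta_k:=\kappa r^{\gamma k}$. Note that $\alpha_{k+1}r^k=\beta_{k+1}$. Call a subset of $F$ a *$k$-cell* if, for some $\xi_0$:

- its abscissas lie in $[\xi_0,\xi_0+r^k]$;
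- its slopes form a set of diameter at most $\alpha_k$;
- its intercepts $\iota(P):=\eta+a(P)(\xi_0-\xi)$ form a set of diameter at most $\beta_k$.

The set $F$ is a finite union of $0$-cells.

Split a $k$-cell into at most $9r^{1-2\gamma}$ pieces, on each of which the slopes vary by at most $\alpha_{k+1}/2$ and the intercepts by at most $\beta_{k+1}/2$. For two points in one piece, the left side of (17) equals

$$|\iota(P')-\iota(P)+(a(P')-a(P))(\xi'-\xi_0)|\le\beta_{k+1}.$$

Hence $|\xi'-\xi|\le r^{k+1}$. Replace $\xi_0$ by the infimum of the abscissas in the piece. The new intercepts vary by at most $\beta_{k+1}/2+\alpha_{k+1}r^k/2=\beta_{k+1}$. So each piece is a $(k+1)$-cell.

A $k$-cell lies within $2\beta_k$ of a segment of length $O(r^k)$. It is thus covered by $O(r^{(1-\gamma)k})$ squares of side $r^{\gamma k}$. Altogether, $F$ is covered by $O(9^kr^{(2-3\gamma)k})$ such squares, and

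$$\dim F\le3-\frac2\gamma+\frac{\log9}{\gamma\log(1/r)}.$$

Let $r\to0$. □

**Table 1** Size of the set of feasible points where a condition fails, for $C^2$ constraints in $\mathbb R^n$, $n\ge2$

| Condition | Largest possible dimension | Lebesgue measure |
|---|---|---|
| Abadie's CQ | $n-1$ | zero |
| Weak Guignard condition (3) | $n-1$ | zero |
| Either condition in (4), required for all $d\in T_1(x)$ | $n$ | zero for $n=2$; not determined here for $n\ge3$ |

## 6 Conclusions

The conditions of Haeser and Ramos differ sharply in how often they can fail (Table 1). The condition based on the polar pairing obeys the same dimension bound as Abadie's CQ. For the directional conditions and $n\ge2$, no bound below $n$ is possible, even for one $C^\infty$ inequality that satisfies Abadie's CQ and the weak Guignard condition everywhere. In the plane, the exceptional set still has zero area. We have not determined whether it can have positive Lebesgue measure when $n\ge3$, since the overlap estimate in Theorem 5.1 is specific to the plane.

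## References

1. Saks, S.: Theory of the Integral, 2nd edn. Monografie Matematyczne, Warsaw (1937)
2. Kawasaki, H.: Second-order necessary conditions of the Kuhn–Tucker type under new constraint qualifications. J. Optim. Theory Appl. **57**, 253–264 (1988)
3. Penot, J.-P.: Second-order conditions for optimization problems with constraints. SIAM J. Control Optim. **37**, 303–318 (1998)
4. Haeser, G., Ramos, A.: New constraint qualifications with second-order properties in nonlinear optimization. J. Optim. Theory Appl. (2019). https://doi.org/10.1007/s10957-019-01603-x
5. Gfrerer, H., Ye, J.J., Zhou, J.: Second-order optimality conditions for non-convex set-constrained optimization problems. arXiv:1911.04076
6. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
7. Nikodym, O.: Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles. Fund. Math. **10**, 116–168 (1927)
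8. Dąbrowski, D., Goering, M., Orponen, T.: On the dimension of $s$-Nikodým sets. arXiv:2407.00306
9. Cohen, A., Pohoata, C., Zakharov, D.: Lower bounds for incidences. arXiv:2409.07658
10. Pohoata, C.: The sharp exponent for the minimal distance problem. arXiv:2607.20422
11. Hunter, Z., Pohoata, C., Verstraëte, J., Zhang, S.: Large point-line matchings and small Nikodym sets. arXiv:2601.19879
12. Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA **32**, 331–332 (1946)
13. Falconer, K.: Fractal Geometry: Mathematical Foundations and Applications, 2nd edn. Wiley, Chichester (2003)
14. Córdoba, A.: The Kakeya maximal function and the spherical summation multipliers. Am. J. Math. **99**, 1–22 (1977)
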